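\documentclass[sigplan,screen,nonacm]{acmart}
\usepackage{proof}

\newcommand{\euttG}{\texttt{euttG}}
\newcommand{\er}[1]{\lfloor #1\rfloor}
\newcommand{\mk}[1]{\langle #1\rangle}
\newcommand{\dc}{\mathsf{c}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\de}{\mathsf{e}}
\newcommand{\dpp}{\mathsf{p}}
\newcommand{\dq}{\mathsf{q}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\lab}{\operatorname{lab}}
\newcommand{\Pow}{\operatorname{Pow}}
\newcommand{\R}{\mathrel{R}}

\begin{document}

\title{Weak Bisimulation of Recursive Interaction Trees Has No Finite
Axiomatization by Fixed-Arity Conditional Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An equational theory for a coinductive type should let its users prove
equivalences by applying lemmas, without exhibiting infinite bisimulations.
For finite-state behaviours, one or two conditional rules typically make such a
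theory complete.

We show that fixed-arity rules cannot do the same for recursive interaction
trees. A \emph{law} is a quantifier-free statement about strong bisimilarity,
expansion and weak bisimilarity, whose unknowns are trees of fixed arities
combined by bind and recursion. It is \emph{valid} if it holds for all trees
over all sets of events. For each $K\ge2$ we give a true equation between
first-order recursive programs, over one event with five responses, that does
not follow from all the valid laws of size less than $K$. This remains so in
the presence of unrestricted recursion induction, which subsumes unique
fixed-point induction and every finite proof in the \euttG{} interface of
Zakowski, He, Hur and Zdancewic. The proof constructs a nonstandard weak
bisimilarity whose small fragments all embed into the standard one.

For streams, recursion induction does prove all true equations between
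programs, but the valid laws are not recursively enumerable.
\end{abstract}

\maketitle

\section{Introduction}

Interaction trees~\cite{itrees} represent effectful programs as possibly
infinite trees, compared up to finitely many silent steps. Much of their appeal
is that coinduction can be confined to a library. Its authors prove a stock of
lemmas about weak bisimilarity, and its clients apply them.

Zakowski, He, Hur and Zdancewic~\cite{gpaco} extended this discipline to
circular arguments. Their interface \euttG{} lets a client accumulate
coinduction hypotheses, rewrite with established equations, and reason up to
concatenation. They prove it sound. The next question for any equational theory
is whether it is \emph{complete}, and if not, which lemmas are missing.

The question is of interest for \emph{finite} proofs. A client who may define
an arbitrary infinite relation can always supply the whole bisimulation, and
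the work is then done by the ambient logic. We therefore consider finite proofs
of equations between first-order recursive programs with finite data. There are
two reasons to expect a complete theory here. Equivalence of these programs is
decidable, by S\'enizergues' theorem~\cite{senizergues,jancar}. Moreover, for
finite-state behaviours the lack of a finite equational
basis~\cite{redko,sewell} is repaired by one or two conditional
rules~\cite{salomaa,milner,kozen}.

We show that no finite stock of fixed-arity lemmas, conditional or not, is
enough. The paper makes two main contributions:
\begin{itemize}
\item For each $K\ge 2$ we give a true equation $E_K$ of size $O(K)$, over one
  event with five responses. It cannot be derived from the set of \emph{all}
  valid laws of size less than $K$, even with recursion induction for systems
  of any size, arbitrary auxiliary programs, and all finite \euttG{} proofs
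  (Theorem~\ref{thm:main}). Laws are quantifier-free, their unknowns have fixed
  arities and are combined by bind and recursion, and validity means truth for
  all trees over all sets of events.
\item To prove this we introduce \emph{marked trees}, which record on their
  infinite branches a call stack that no finite observation detects. We show
  that any fewer than $K$ programs can be translated to ordinary trees in a way
  that preserves and reflects the relations between their marked trees. This
  lets us treat all small valid laws at once, without knowing what they are.
\end{itemize}

Section~\ref{sec:background} defines programs, laws and derivations, and states
the theorem. Section~\ref{sec:marks} develops marked trees.
Section~\ref{sec:model} shows that they satisfy recursion induction and all
small valid laws. Section~\ref{sec:streams} turns to streams, and
Section~\ref{sec:related} discusses scope and related work. The proofs are
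classical and have not been mechanized.

\section{Background: Programs, Laws and a Motivating Example}
\label{sec:background}

\subsection{Notations}

Each \emph{event} has a finite set of responses, which we call
\emph{directions}; their number is its arity. Different events have different
directions. A \emph{tree} is a finite or infinite term built from events, the
unary symbol $\tau$, and finitely many variables. Variables stand for return
values, and substitution $t[\sigma]$ is bind. With unary events and one
variable, we recover the streams and the concatenation of~\cite{gpaco}.

The \emph{erasure} $\er t$ replaces each $\tau^\omega$ by a leaf $\bot$ and
deletes all other $\tau$s. The words \emph{node}, \emph{leaf} and \emph{branch}
always refer to erasures. A node is identified with the word of directions
leading to it, and a branch is an infinite word all of whose prefixes are
nodes. We write $t|v$ for the subtree at $v$. Words are indexed from $0$, and
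$\xi[..n]$ and $\xi[n..]$ are the prefix of length $n$ and the remaining
suffix.

The three relations of~\cite{gpaco} extend to trees as follows. Strong
bisimilarity $s\sim t$ is equality. Weak bisimilarity $s\approx t$ means
$\er s=\er t$. Expansion $s\gtrsim t$ means that $s\approx t$ and that each
node other than $\bot$ is immediately preceded by at least as many $\tau$s in
$s$ as in $t$. The letter $R$ ranges over these relations.

A \emph{program} is a finite term built from variables, $\tau$, events and
\emph{names}. Each name has a definition $N(\vec x)=b_N$, where $b_N$ is a
program over $\vec x$ that begins with $\tau$ or an event. Each name depends on
finitely many others, and names are available for every finite set of such
definitions. The definitions have a unique solution in trees, so every program
denotes a tree.

Erased trees are ordered by $s\le t$ if $t$ arises by replacing some $\bot$s of
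$s$. A \emph{system} $\Phi$ is a finite list of equations
$X_i(\vec x)=\Phi_i$, whose right sides are programs that may also use the
unknowns $X_j$. We do not require systems to be guarded. Reading $\tau$ as the
identity, every system has a least solution $\mu\Phi$ in erased trees, the
limit of the iterates from $\bot$. The erasures of the names form the least
solution of their own definitions. See~\cite{courcelle} for these standard
facts.

\subsection{The Base Theory}

\begin{figure}
\raggedright\small
\textbf{Equational reasoning.} The relations $\sim$ and $\approx$ are
equivalences, $\gtrsim$ is a preorder, and
${\sim}\subseteq{\gtrsim}\subseteq{\approx}$.
\[
\infer[\textsc{Bind}]{s[\sigma]\R t[\sigma']}
 {s\R t & \sigma(x)\R\sigma'(x)\text{ for all }x}
\]
\[
\infer[\textsc{Unfold}]{N(\vec x)\sim b_N}{}
\qquad
\infer[\textsc{Tau}]{\tau(x)\gtrsim x}{}
\]
\textbf{Rules with semantic side conditions.}
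\[
\infer[\textsc{Refine}]{s\R t}{s\approx t}
\quad\text{if $s\R t$ is true}
\]
\[
\infer[\textsc{Fix}]{\vec u\approx\vec v}
 {\vec u\approx\Phi(\vec u) & \vec v\approx\Phi(\vec v)}
\quad\text{if }\er{\vec u}=\er{\vec v}=\mu\Phi
\]
\caption{The base theory. All terms are programs.}
\label{fig:base}
\end{figure}

Figure~\ref{fig:base} lists the rules that we always allow. Since our result is
negative, we make them generous: side conditions need only be true, and do not
have to be derived. The rule \textsc{Fix} is McCarthy's recursion
induction~\cite{mccarthy}. It includes unique fixed-point induction for every
notion of guardedness that makes solutions unique up to $\approx$.

The base theory also contains the finite proofs of \euttG{}. We present such a
proof as a finite graph whose vertices $v$ carry pairs of programs $(s_v,t_v)$.
Each vertex is justified in one of four ways, and has edges to its premises
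$v_i$:
\begin{itemize}
\item \textsc{Final}: $s_v\approx t_v$ has already been derived.
\item \textsc{Step}: $s_v=g(s_{v_1},\dots,s_{v_r})$ and
  $t_v=g(t_{v_1},\dots,t_{v_r})$, where $g$ is $\tau$ or an event.
\item \textsc{TransD} or \textsc{TransU}: $s_v\R s_{v_1}$ and $t_v\R t_{v_1}$
  have already been derived, where $R$ is $\gtrsim$ or $\approx$ respectively.
\item \textsc{Concat}: $s_v=s_{v_0}[s_{v_1},\dots,s_{v_r}]$, and likewise for
  $t_v$.
\end{itemize}
Every cycle must contain an event step, or else a $\tau$ step and no
\textsc{TransU}. This is the condition that the four parameters of \euttG{}
enforce between the introduction of a hypothesis and its use. Our
\textsc{Concat} is more liberal than that of~\cite{gpaco}, where the head pair
$v_0$ must already be known to be equivalent.

\begin{proposition}\label{prop:euttg}
If the lemmas used by a finite \euttG{} proof are derivable, then so is
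$s_v\approx t_v$ for each of its vertices.
\end{proposition}
\begin{proof}
Take one unknown $X_v$ per vertex, with all the variables of the proof as
arguments. According to the four cases, let its right side be $s_v$,
$g(X_{v_1},\dots,X_{v_r})$, $X_{v_1}$ or $X_{v_0}(X_{v_1},\dots,X_{v_r})$. Both
$(s_v)$ and $(t_v)$ derivably solve this system $\Phi$. To apply \textsc{Fix},
we show $\er{s_v}\le(\mu\Phi)_v$; the case of $t_v$ is symmetric.

Let $w$ be a node of $s_v$ other than $\bot$. The claim that $(\mu\Phi)_v$ has
the same symbol at $w$ is immediate, or reduces to at most two such claims for
premises of $v$. The length of $w$ never increases, and decreases at event
steps. The number of $\tau$s on the way to $w$ increases only at
\textsc{TransU}, and decreases at $\tau$ steps. By the condition on cycles, the
reduction is well founded.
\end{proof}

\subsection{Laws}

We now describe the lemmas that one might add to a library.

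\begin{definition}[Law]
A \emph{law} is a Boolean combination of atoms $s\R t$. Its terms are programs
that may also use \emph{unknowns}, which are function symbols of fixed arities.
Unknowns may occur in the definitions of its names as well. Its \emph{size} is
the number of distinct subterms of its atoms and of both sides of the
definitions they depend on. It is \emph{valid} if it is true whenever each
unknown of arity $r$ is assigned a tree with variables among $x_1,\dots,x_r$,
over any set of events.
\end{definition}

The monoid and congruence laws for concatenation in~\cite{gpaco} are valid laws
in this sense. So are inversion and cancellation principles, and any correct
lemma that derives an equivalence from a fixed list of equations between
unknown trees, however that lemma was proved.

An \emph{instance} of a law replaces its unknowns by programs of any size.
These may contain further variables, which the law treats as constants and
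which its names pass on unchanged. An atom is \emph{derivable from} a set
$\mathcal L$ of laws if it is a propositional consequence of the instances of
$\mathcal L$ and of the rules in Figure~\ref{fig:base}.

\subsection{Example: A Stack That Cannot Be Observed}

Fix $K\ge2$ and let $\Gamma=\mathbb Z_K\times\mathbb Z_2$. The \emph{class} of
$(i,b)\in\Gamma$ is $i$. Let $f$ be an event with directions
$\dc,\dd,\de,\dpp,\dq$, and put
\[
\delta(\dc)=(0,0),\qquad\delta(\dd)=(0,1),\qquad\delta(\de)=(1,0).
\]
A \emph{stack} is a word over $\Gamma$, with its top on the left. Directions
act on a stack with top $\gamma$ as follows. Each $z\in\{\dc,\dd,\de\}$ pushes
$\gamma+\delta(z)$. The direction $\dpp$ pops if $\gamma=0$, and $\dq$ pops if
$\gamma\ne0$; otherwise they do nothing. The names $A_\gamma$ implement this
machine on their call stack:
\begin{align*}
A_\gamma(x)&=f\bigl(A_\gamma(A_\gamma x),\ A_{\gamma+\delta(\dd)}(A_\gamma x),\\
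 &\qquad\ A_{\gamma+\delta(\de)}(A_\gamma x),\ P_\gamma,\ Q_\gamma\bigr),\\
T&=f(T,T,T,T,T).
\end{align*}
Here $(P_\gamma,Q_\gamma)$ is $(x,A_\gamma x)$ if $\gamma=0$ and
$(A_\gamma x,x)$ otherwise. The equation
\[
E_K:\qquad A_0(T)\approx T
\]
is true, since both sides denote the tree with $f$ at every node.

It also has a short circular proof. Assume $A_\gamma(T)\approx T$ for all
$\gamma$ and take one visible step. The resulting goals follow from the
hypotheses and from
\[
A_{\gamma'}(A_\gamma(T))\approx A_{\gamma'}(T)\approx T.
\]
This chains two coinduction hypotheses by transitivity, which \euttG{} does not
permit. One might hope to package the missing step as a lemma, and apply it to
one class after another. That hope fails for every choice of lemma.

\begin{theorem}[No finite axiomatization]\label{thm:main}
The true equation $E_K$ is not derivable from the set of all valid laws of size
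less than $K$. Hence, as soon as an event with five responses is available, no
set of valid laws of bounded size, and in particular no finite set, derives all
true equations between programs.
\end{theorem}

The bound is tight up to a constant factor, since $E_K$ is itself a valid law
of size $10K+4$.

\section{Marked Trees}
\label{sec:marks}

We need an invariant that separates $A_0(T)$ from $T$. The stack of $A_0(x)$
can be seen in the positions of its leaves. We record this information on
infinite branches, where it survives when the leaves are filled in.

\subsection{Trees That Follow a Stack}

Write $\alpha\cdot v$ for the stack obtained from $\alpha$ by reading the word
$v$. It is defined unless a proper prefix of $v$ empties the stack. A
\emph{push word} is a word over $\{\dc,\dd,\de\}$. Extending $\delta$
additively, we have $\tp(\alpha\cdot u)=\tp(\alpha)+\delta(u)$ for push words
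$u$. Every element of $\Gamma$ is of the form $\delta(u)$.

We only mark branches along which the stack grows aperiodically. For $j\ge1$
let
\[
\zeta_j=\dd\,\dc^{j}\;\dd\,\dc^{j+1}\;\dd\,\dc^{j+2}\cdots.
\]
An infinite word is \emph{special} if it has the form $w\zeta_j$. If
$\alpha\cdot w$ is nonempty, we define its \emph{label}
\[
\lab(\alpha,w\zeta_j)=\tp(\alpha\cdot w)+j\,\delta(\dd).
\]
This does not depend on the decomposition. Indeed, no $\zeta_j$ equals a proper
suffix of itself, so two decompositions differ by moving whole blocks into $w$,
and each block changes the label by $2\delta(\dd)=0$. It follows that
$\lab(\alpha,v\xi)=\lab(\alpha\cdot v,\xi)$.

\begin{definition}[Following]
An erased tree $t$ \emph{follows} a nonempty stack $\alpha$ with bound $C$ if
all its nodes carry $f$ or a variable, $\alpha\cdot v$ is nonempty at every
$f$-node $v$, and $|\alpha\cdot v|\le C$ at every leaf $v$. Let $V(t)$ be the
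set of pairs $(\xi,\lab(\alpha,\xi))$ such that $\xi$ is a special branch of
$t$ and $t$ follows $\alpha$ with some bound.
\end{definition}

If $t$ follows $\alpha$ and $v$ is an $f$-node, then $t|v$ follows
$\alpha\cdot v$. We need two further properties.

\begin{lemma}[\textsc{Follow}]\label{lem:follow}
\leavevmode
\begin{enumerate}
\item If $t[\sigma]$ follows $\alpha$, then so does $t$.
\item If $t$ follows $\alpha$ and $\alpha'$, then
  $\lab(\alpha,\xi)=\lab(\alpha',\xi)$ for each special branch $\xi$ of $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
In a tree following $\alpha$ with bound $C$, let $\rho(v)$ be the distance from
$v$ to the nearest leaf below it. At an $f$-node some direction pops a symbol,
and none pops more than one. Hence
\[
|\alpha\cdot v|-C\le\rho(v)\le|\alpha\cdot v|.
\]
For (1), apply this to $t[\sigma]$. At a leaf $v$ of $t$, the value $\rho(v)$
depends only on the variable at $v$. There are finitely many variables, so
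$|\alpha\cdot v|$ is bounded.

For (2), let $C$ be a common bound. By the inequalities, the two stack heights
differ by at most $C$ at every node. Write $\xi=w\zeta_j$ with
$|\alpha\cdot w|>C$, and suppose that the two tops differ at $w$. Choose a push
word $u$ with $\tp(\alpha\cdot wu)=0$, so that $\tp(\alpha'\cdot wu)\ne0$.
Reading $u\,\dc^k\dpp^k$ from $w$ keeps the first height above $C$, so it meets
no leaf. The part $\dc^k\dpp^k$ restores the first height and raises the second
by $k$. For $k>2C$ this is a contradiction.
\end{proof}

\subsection{The Marks of a Program}

\begin{definition}[Marked tree]
A \emph{marked tree} is an erased tree $t$ with a set $M$ of \emph{marks}
$(\xi,\lambda)$, where $\xi$ is a special branch of $t$ and $\lambda\in\Gamma$.
We say that $\xi$ \emph{carries} $\lambda$. For a substitution $\sigma$ of
marked trees, the marks of $(t,M)[\sigma]$ are those in $M$, together with all
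$(v\xi,\lambda)$ such that $t$ has a variable $x$ at $v$ and $(\xi,\lambda)$ is
a mark of $\sigma(x)$.
\end{definition}

Substitution is associative. Subtrees inherit marks in the evident way, and
$m[\sigma]|v=(m|v)[\sigma]$ for nodes $v$ of $m$. A branch of $m$ carries the
same labels in $m[\sigma]$ as in $m$.

A marked tree $h$ is \emph{pending} at position $n$ of a branch $\xi$ of $m$ if
$m|\xi[..n]=h[\sigma]$ for some $\sigma$ and $\xi[n..]$ is a branch of $h$. The
intuition is that $h$ has been called and never returns along $\xi$. In this
case $\xi$ carries in $m$ exactly the labels that $\xi[n..]$ carries in $h$.

\begin{definition}[Marks of programs]
Variables, $\tau$ and events have no marks. Given a set $M_N$ of marks for each
name, substitution determines the marks $M(s)$ of every program $s$. We take
the least family satisfying the monotone conditions
\[
M_N\supseteq V(\er N)\cup M(b_N),
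\]
and write $\mk s=(\er s,M(s))$.
\end{definition}

We abbreviate $V(\er s)$ to $V(s)$, and $N(\vec x)$ to $N$. The next lemma says
that a stack visible in a tree is always marked, and that every mark comes from
a stack visible in some name.

\begin{lemma}[\textsc{Origin}]\label{lem:origin}
Let $s$ be a program.
\begin{enumerate}
\item $V(s)\subseteq M(s)$. Moreover $\mk N=\mk{b_N}$ for every name $N$.
\item If $(\xi,\lambda)\in M(s)$, there are a name $N$ and a position $n$ of
  $\xi$ at which $\mk N$ is pending, with $(\xi[n..],\lambda)\in V(N)$.
\item If $\er s$ follows $\alpha$, each special branch $\xi$ of $s$ carries
  $\lab(\alpha,\xi)$ and no other label.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We use induction on $s$. Suppose that $s=G(s_1,\dots,s_r)$ follows $\alpha$
and has a special branch $\xi$. If $\xi$ is a branch of $G$, then $G$ is a
name. It follows $\alpha$ by Lemma~\ref{lem:follow}(1), so the required mark is
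in $V(G)\subseteq M_G$. Otherwise $\xi=v\xi'$ for a leaf $v$ of $G$, the
corresponding $s_i$ follows $\alpha\cdot v$, and the induction hypothesis
applies. In particular $V(N)=V(b_N)\subseteq M(b_N)$. The least family
satisfies its conditions with equality, so $M_N=M(b_N)$.

(2) Keep only those marks of each name that have the stated property. These
include $V(N)$, with $n=0$. The property passes from a mark of $m$, or of some
$\sigma(x)$, to the resulting mark of $m[\sigma]$. Since $\mk N=\mk{b_N}$, the
smaller family still satisfies the defining conditions. By leastness no mark
was discarded, and the property extends to programs by substitution.

(3) The label is present by (1). If $\xi$ carries $\lambda$, take $N$ and $n$
from (2). By Lemma~\ref{lem:follow}(1), $N$ follows $\alpha\cdot\xi[..n]$.
Lemma~\ref{lem:follow}(2) then gives $\lambda=\lab(\alpha,\xi)$.
\end{proof}

\subsection{Reading the Stack Back}

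Marks lie at infinity, but they determine the hidden stack at ordinary nodes.

\begin{definition}[Top]
A marked tree $m$ \emph{has top} $\gamma$ if, for every $u\in\{\dc,\dd\}^*$,
the word $u\zeta_1$ is a branch of $m$ that carries $\lab(\gamma,u\zeta_1)$ and
no other label.
\end{definition}

A marked tree has at most one top. If $m$ has top $\gamma$ and
$u\in\{\dc,\dd\}^*$, then $m|u$ has top $\gamma+\delta(u)$, which is \emph{of
the same class}.

It will be important that the whole stack can be read from the occurrences of
any single top $\kappa\in\Gamma$.

\begin{definition}[Showing]
A marked tree $m$ \emph{$\kappa$-shows} a nonempty stack $\alpha$ if, whenever
$\alpha\cdot v$ is defined and nonempty, $v$ is an $f$-node of $m$ and
\[
m|v\text{ has top }\kappa\iff\tp(\alpha\cdot v)=\kappa.
\]
\end{definition}

For such $v$, the subtree $m|v$ then $\kappa$-shows $\alpha\cdot v$.

\begin{lemma}[\textsc{Compare}]\label{lem:compare}
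If $m$ $\kappa$-shows $\alpha$ and $\alpha'$, then one of them is a prefix of
the other.
\end{lemma}
\begin{proof}
Choose a push word $u$ with $\tp(\alpha\cdot u)=\kappa$. Then also
$\tp(\alpha'\cdot u)=\kappa$, so $\tp(\alpha)=\tp(\alpha')$. If both stacks
have another symbol, pop them by the same direction and repeat.
\end{proof}

\begin{lemma}[\textsc{Cone}]\label{lem:cone}
If $(\xi,\lambda)\in M(s)$, we can write $\xi=w\zeta_j$ and
$\lambda=\lab(\gamma,\zeta_j)$ so that $\mk s|w$ $\kappa$-shows the one-symbol
stack $\gamma$, for every $\kappa$.
\end{lemma}
\begin{proof}
Take $N$ and $n$ from Lemma~\ref{lem:origin}(2), where $N$ follows $\alpha$
with bound $C$. Write $\xi[n..]=w'\zeta_j$ with $|\alpha\cdot w'|>C$, and put
$w=\xi[..n]\,w'$ and $\gamma=\tp(\alpha\cdot w')$. Suppose $\gamma\cdot v$ is
nonempty. Reading $v$ from $w'$, followed by any push word, keeps the height
above $C$ and so meets only $f$-nodes of $N$. By Lemma~\ref{lem:origin}(3),
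$\mk N|w'v$ has top $\tp(\gamma\cdot v)$. Hence so does $\mk s|wv$.
\end{proof}

The key lemma is a converse. If a recursion reproduces such a cone, then the
stack is visible in the leaves of the recursive procedure itself.

\begin{lemma}[\textsc{Rigid}]\label{lem:rigid}
Let $\xi=w\zeta_j$ be a branch of $m$, and suppose that $m|w$ $\kappa$-shows
the one-symbol stack $\gamma$. If $h$ is pending along $\xi$ at every position
in an infinite set $I$, then for some $n\in I$,
\[
(\xi[n..],\lab(\gamma,\zeta_j))\in V(h).
\]
\end{lemma}

The proof is in Appendix~\ref{sec:rigid}. Its idea is that $h$ is called on
infinitely many different stacks, so it must return before it reaches a place
where they differ.

\section{A Nonstandard Theory of Weak Bisimulation}
\label{sec:model}

We now reinterpret the three relations on programs.

\begin{definition}[Marked interpretation]
The atom $s\R t$ \emph{holds in the marked interpretation} if it is true and
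$\mk s=\mk t$.
\end{definition}

We show that this interpretation satisfies the base theory and every small
valid law, but not $E_K$.

\subsection{Recursion Induction}

Let $\vec u$ be programs with $\mk{u_i}=\mk{\Phi_i(\vec u)}$ for all $i$ and
$\er{\vec u}=\mu\Phi$. A branch of a term $G(s_1,\dots,s_r)$ either stays in
$G$ or passes into one of the $s_i$. Every branch of a finite term therefore
ends inside a unique occurrence of a symbol.

The \emph{trace} of a branch $\xi$ of $u_i$ starts from $(i_0,n_0)=(i,0)$.
Given $(i_k,n_k)$, consider the occurrence in $\Phi_{i_k}$ inside which
$\xi[n_k..]$ ends, and let $n_{k+1}\ge n_k$ be the position at which $\xi$
enters it. If that symbol is an unknown $X_{i_{k+1}}$, we continue. Otherwise
it is a name, and the trace stops there. The trace depends only on $\Phi$, $i$
and $\xi$. Each $\mk{u_{i_k}}$ is pending at position $n_k$ in $\mk{u_i}$, and
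so is the final name, if any, at the final position.

\begin{lemma}[\textsc{Trace}]\label{lem:trace}
If the trace is infinite, then $n_k\to\infty$.
\end{lemma}
\begin{proof}
Suppose that $n_k$ is constant for $k\ge k_0$. For these $k$, every symbol
above the chosen occurrence in $\Phi_{i_k}$ has as its erased tree the
projection onto the relevant argument. An approximation of a projection is that
projection or $\bot$. By induction, every iterate of $\Phi$ from $\bot$ is
therefore $\bot$ in all components $i_k$ with $k\ge k_0$. So
$\er{u_{i_{k_0}}}=\bot$, which has no branch.
\end{proof}

\begin{theorem}[Base theory]\label{thm:base}
The marked interpretation satisfies the rules of Figure~\ref{fig:base}.
\end{theorem}
\begin{proof}
All rules but \textsc{Fix} follow from $\mk{s[\sigma]}=\mk s[\mk\sigma]$,
Lemma~\ref{lem:origin}(1) and the definitions. Assume the premises of
\textsc{Fix}, and let $(\xi,\lambda)\in M(u_i)$. The branch $\xi$ has the same
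trace for $\vec u$ and $\vec v$. If the trace stops, the labels of $\xi$ on
both sides are those of one branch of one name.

Otherwise, by Lemma~\ref{lem:trace}, some index $l$ occurs in the trace at
infinitely many positions. Lemmas~\ref{lem:cone} and~\ref{lem:rigid} give such
a position $n$ with
\[
(\xi[n..],\lambda)\in V(u_l)=V(v_l)\subseteq M(v_l).
\]
As $\mk{v_l}$ is pending at $n$ in $\mk{v_i}$, we get
$(\xi,\lambda)\in M(v_i)$. The other inclusion is symmetric.
\end{proof}

\subsection{All Small Laws}

We know nothing about a valid law except that ordinary trees satisfy it. To use
this, we turn marks into ordinary events. The first step is that a single top
suffices to recover all the marks of a program.

\begin{lemma}[\textsc{One Top}]\label{lem:one}
Let $\kappa\in\Gamma$, and let $s,t$ be programs with $\er s=\er t$. If the
same nodes have top $\kappa$ in $\mk s$ and in $\mk t$, then $\mk s=\mk t$.
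\end{lemma}
\begin{proof}
Let $(\xi,\lambda)\in M(s)$, and take $w,j,\gamma$ from Lemma~\ref{lem:cone}.
By hypothesis, $\mk t|w$ also $\kappa$-shows $\gamma$. Form a system from an
equation $X_0(\vec x)=t$ and the definitions that $t$ depends on, treating all
names as unknowns. The trace of $\xi$ cannot stop. By Lemma~\ref{lem:trace},
some $\mk N$ is pending at infinitely many positions of $\xi$ in $\mk t$.
Lemma~\ref{lem:rigid} gives such a position $n$ with
$(\xi[n..],\lambda)\in V(N)\subseteq M_N$. Thus $(\xi,\lambda)\in M(t)$, and we
conclude by symmetry.
\end{proof}

Tops do not commute with substitution. For instance, the root of $f(\vec x)$
has no top, but it acquires one in the body of $A_\gamma$. However, a node can
only acquire a top from an argument whose own top has the same class. A small
law has too few subterms to affect all $K$ classes.

\begin{theorem}[Small laws]\label{thm:small}
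The marked interpretation satisfies every instance of every valid law of size
less than $K$.
\end{theorem}
\begin{proof}
Fix an instance, and identify each symbol and subterm of the law with the
program it becomes. Let $S$ be the set of subterms. Each $\mk s$ has at most
one top and $|S|<K$. So we can choose $\kappa\in\Gamma$ such that no $\mk s$
with $s\in S$ has a top in the class of $\kappa$.

Let $f'$ be a fresh copy of $f$. For a program $s$, let $s^\sharp$ be its tree,
with all $\tau$s kept, in which $f$ is changed to $f'$ at the nodes having top
$\kappa$. We claim that for $s=G(s_1,\dots,s_r)$ in $S$,
\begin{equation}\label{eq:sharp}
s^\sharp=G^\sharp[s_1^\sharp,\dots,s_r^\sharp].
\end{equation}
At or below a variable leaf of $G$ this is immediate. Let $v$ be an $f$-node of
$G$. If $\mk G|v$ has top $\kappa$, then so does $\mk s|v$, because
substitution preserves the labels of existing branches.

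Conversely, suppose that $\mk s|v$ has top $\kappa$. For every
$u\in\{\dc,\dd\}^*$, the tree $\mk s|vu$ has a top in the class of $\kappa$. It
is therefore neither a variable nor one of the $\mk{s_i}$, and $vu$ is not a
leaf of $G$. All the branches $vu\zeta_1$ thus lie in $G$, and $\mk G|v$ has
top $\kappa$. This proves~\eqref{eq:sharp}.

Now assign the ordinary tree $X^\sharp$ to each unknown $X$ of the law. Events
and $\tau$ have no marks, so $G^\sharp=G$ for these symbols. For each name of
the law, $N^\sharp=b_N^\sharp$ by Lemma~\ref{lem:origin}(1).
By~\eqref{eq:sharp}, the trees $N^\sharp$ solve the definitions of the law
under our assignment, and that solution is unique. Hence every $s\in S$
evaluates to $s^\sharp$.

Finally, $s^\sharp\R t^\sharp$ holds exactly when $s\R t$ is true and the same
nodes were changed on both sides. By Lemma~\ref{lem:one}, this says that
$s\R t$ holds in the marked interpretation. So each atom of the instance has,
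in the marked interpretation, the truth value that the corresponding atom of
the law has under our assignment. Since the law is valid, the instance holds.
\end{proof}

\subsection{Failure of the Example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorems~\ref{thm:base} and~\ref{thm:small}, every derivable atom holds in
the marked interpretation. The tree $A_0(x)$ follows the stack $0$ with bound
$0$, so the branch $\zeta_1$ is marked in $A_0(x)$, and hence in $A_0(T)$. The
tree $T$ has no leaf, so it follows no stack and $V(T)=\emptyset$. Its
definition mentions no other name, so $M_T=\emptyset$ by leastness. Thus
$\mk{A_0(T)}\ne\mk T$.
\end{proof}

Inequational reasoning does not help either. Extend the base theory with a
preorder $\sqsubseteq$ that is preserved by bind, has $\tau^\omega$ as a least
element, and whose induced equivalence is $\approx$. Add Park induction: if
names $\vec N$ have bodies $\Phi(\vec N)$, then
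$\Phi(\vec u)\sqsubseteq\vec u$ implies $\vec N\sqsubseteq\vec u$. Laws still
range over $\sim$, $\gtrsim$ and $\approx$ only.

\begin{corollary}[Park induction]
Theorem~\ref{thm:main} also holds for this extended base theory.
\end{corollary}
\begin{proof}
Interpret $s\sqsubseteq t$ as $\er s\le\er t$ and $M(s)\subseteq M(t)$. Only
Park induction needs comment. Its premise gives $\er{\vec N}\le\er{\vec u}$. If
$V(N)\ne\emptyset$, then $\er N$ contains no $\bot$, so
$V(N)=V(u_N)\subseteq M(u_N)$. Replace $M_N$ by $M_N\cap M(u_N)$ for each $N$
in $\vec N$. By monotonicity of substitution and the premise, the new family
still satisfies the conditions defining marks. Leastness gives
$M_N\subseteq M(u_N)$.
\end{proof}

\section{The Case of Streams}
\label{sec:streams}

Branching is essential to Theorem~\ref{thm:main}. A recursive stream is finite
or ultimately periodic, and the usual finite-state argument applies.

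\begin{proposition}
If all events have arity at most one, the base theory derives every true
equation $s\approx t$ between programs.
\end{proposition}
\begin{proof}
A program with a finite tree unfolds to that tree, and equations between such
programs follow by \textsc{Tau}. By induction on terms, any other program is
derivably $\sim w(N(\vec t))$, where $w$ is a finite word of events and $\tau$s
and the name $N$ has an infinite tree. For the body of such a name this gives
$N(\vec x)\sim w_N(N'(\vec t_N))$ with $w_N$ nonempty. Define nullary names
$L_N=w_N(L_{N'})$. Applying \textsc{Fix} to the system
$X_N(\vec x)=w_N(X_{N'}(\vec t_N))$ yields $N(\vec x)\approx L_N$.

It remains to compare two programs of the form $w(L_N)$, which have finitely
many tails. Take an unknown $X$ for each weakly bisimilar pair of tails. Its
equation is $X=X$ if both diverge. Otherwise it is $X=g(X')$, where $g$ is the
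next event and $X'$ stands for the pair after $g$. Both projections derivably
solve this system, and \textsc{Fix} applies.
\end{proof}

The examples of~\cite{gpaco} are conditional, however: they derive an
equivalence from assumptions about unknown streams. If arbitrary laws are
allowed as goals, no effective theory is complete, even for streams.

\begin{theorem}\label{thm:re}
The valid laws are not recursively enumerable. This already holds for laws
without names, built from unary unknowns, $\tau$ and one unary event $a$.
\end{theorem}
\begin{proof}
Write concatenation as juxtaposition, and put
\[
\Pow(X,w)\ :=\ (Xw\sim wX)\wedge(Xa\not\approx X).
\]
Let $w$ be a primitive finite word. The first conjunct says that $X$ is
$w^\omega$ or a finite power of $w$, and the second excludes $w^\omega$. So
$\Pow(X,a)$ defines the numerals $a^k$, and concatenation adds them.

For numerals $M=a^m$ and $Z=a^k$ with $m,k\ge1$, consider
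\begin{gather*}
\Pow(Y,\tau a)\ \wedge\ Y\approx M\ \wedge\ \Pow(U,\tau M)\\
\wedge\ \Pow(W,aY)\ \wedge\ U\approx Z\ \wedge\ \tau W\gtrsim U.
\end{gather*}
The first two conjuncts force $Y=(\tau a)^m$. The words $\tau a^m$ and
$a(\tau a)^m$ are primitive, so $U$ and $W$ are powers of them, each with $k$
letters $a$. Such powers exist exactly when $m$ and $m+1$ divide $k$.

Number the letters $a$ from $0$. Letter $i$ is preceded by $\tau$ in $U$
exactly when $m\mid i$, and in $\tau W$ exactly when $i=0$ or $m+1\nmid i$. The
last conjunct thus says that $m$ and $m+1$ have no common multiple strictly
between $0$ and $k$. Hence suitable $Y,U,W$ exist exactly when $k=m(m+1)$.

The case $m=0$ is handled by a disjunction. With $p(m)=m(m+1)$, the identity
$p(m+m')=p(m)+p(m')+2mm'$ defines multiplication. Every Diophantine equation
therefore translates effectively into a law that is satisfiable exactly when
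the equation has a solution in $\mathbb N$. Its negation is valid exactly when
there is no solution. The unsolvable Diophantine equations are not recursively
enumerable~\cite{matiyasevich}.
\end{proof}

\section{Discussion and Related Work}
\label{sec:related}

\paragraph{Scope}
Theorem~\ref{thm:main} does not say that $E_K$ is hard to prove in a proof
assistant. One can accumulate the infinite relation that pairs $T$ with every
stack placed above $T$, or use the transitivity argument of
Section~\ref{sec:background}. Transitivity after visible steps is a known sound
technique~\cite{pous}. The theorem says that such arguments cannot be replaced
by finitely many laws.

Three restrictions on laws should be kept in mind. They are quantifier-free.
Their arities are fixed, so a lemma polymorphic in its return types counts as
an infinite family, of which we cover the members of bounded size and those
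that follow from the base theory. Finally, they do not apply handlers to
unknown trees. We make no claim about rules outside this format, other than
recursion induction and Park induction.

\paragraph{Finite Axiomatizations}
Redko~\cite{redko} and Sewell~\cite{sewell} rule out finite \emph{equational}
axiomatizations for regular expressions and finite-state processes. Conditional
rules restore completeness in those settings~\cite{salomaa,milner,kozen}, and
Park induction is complete for the equations of iteration~\cite{esik}. Our
theorem extends the obstruction, for recursive programs, to conditional laws.
Ad\'amek, Milius and Velebil~\cite{amv} ask whether algebraic trees form the
initial monad in which guarded recursive schemes have unique solutions. That
question concerns one particular principle, whereas Theorem~\ref{thm:small}
concerns all small valid laws at once.

\paragraph{Unique Solutions and Up-to Techniques}
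Durier, Hirschkoff and Sangiorgi~\cite{dhs} convert bisimulations up to context
into systems of equations with unique solutions. Proposition~\ref{prop:euttg}
applies the same idea to \euttG{}. We use least solutions because cycles
guarded only by $\tau$ need not have unique solutions up to $\approx$.

\paragraph{Complete Systems}
S\'enizergues~\cite{senizergues} and Jan\v car~\cite{jancar} give complete
deduction systems for equivalence of deterministic pushdown automata and
first-order grammars. These systems treat arbitrarily many pairs in one
circular argument, so they are not finite sets of laws. At higher orders, tree
equivalence of recursion schemes is $\Pi^0_1$-complete~\cite{xiao}, which
excludes any effective complete theory. Theorem~\ref{thm:main} is of a
different nature, since it applies to a decidable problem.

\paragraph{Other Related Works}
The relabelling in Theorem~\ref{thm:small} is inspired by the method of
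Karhum\"aki, Mignosi and Plandowski~\cite{kmp} for word equations, in which a
factor that avoids all the cuts of an equation can be replaced freely. A tree
equation has infinitely many cuts, so we count the classes that can occur at
them. Theorem~\ref{thm:re} follows B\"uchi and Senger~\cite{buchi} in encoding
arithmetic in an extension of word equations, and uses the classical definition
of multiplication from least common multiples.

\appendix
\section{Appendix}
\subsection{Proof of the Rigidity Lemma}
\label{sec:rigid}

We prove Lemma~\ref{lem:rigid}. After passing to $m|w$ and discarding finitely
many positions, we may assume $\xi=\zeta_j$. For $n\in I$ put
\[
\alpha_n=\gamma\cdot\xi[..n],\qquad m_n=m|\xi[..n]=h[\sigma_n].
\]
Then $m_n$ $\kappa$-shows $\alpha_n$. Let $\gamma'=\gamma+\delta(\dd)$. Read
from the bottom, $\alpha_n$ is an initial part of
$\gamma\,\gamma'^{\,j+1}\gamma^{j+2}\gamma'^{\,j+3}\cdots$. This has two
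consequences.
\begin{enumerate}
\item[(A)] For $j+2\le n<n'$, the stack $\alpha_n$ is not a prefix of
  $\alpha_{n'}$. Indeed, the factor $\gamma\,\gamma'^{\,j+1}\gamma$ occurs at
  the bottom of each and nowhere else.
\item[(B)] For fixed $D\ge0$ and $r\ge1$, the word $\alpha_n[D..]$ does not
  have period $r$ when $n$ is large. Indeed, it contains two different symbols
  and a run longer than $r$.
\end{enumerate}
By compactness, we may shrink $I$ so that the $\alpha_n$, read from the top,
converge to an infinite stack $\theta$. Below, ``large $n$'' always means large
$n\in I$.

For any fixed word $v$ over the directions of $f$, the stack $\alpha_n\cdot v$
is nonempty for large $n$, so $v$ is an $f$-node of $m_n$. Hence every node of
$h$ carries $f$ or a variable.

\paragraph{Leaves with the Same Variable}
Let $v,v'$ be leaves of $h$ with the same variable. We claim that
$\alpha_n\cdot v=\alpha_n\cdot v'$ for large $n$. Take $D'>|v|,|v'|$. For large
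$n$,
\[
\alpha_n\cdot v=\beta\,\alpha_n[D'..],\qquad
\alpha_n\cdot v'=\beta'\alpha_n[D'..],
\]
where $\beta=\theta[..D']\cdot v$ and $\beta'=\theta[..D']\cdot v'$. Since
$m_n|v=m_n|v'$, one of these stacks is a prefix of the other by
Lemma~\ref{lem:compare}. If $|\beta|\ne|\beta'|$, then $\alpha_n[D'..]$ has the
fixed period $\bigl||\beta|-|\beta'|\bigr|$, contrary to (B). So the stacks
have equal length and are equal.

Choose one leaf for each of the finitely many variables of $h$, and let $D$
exceed the depths of these leaves. We obtain stacks $\beta_x$ such that, for
each leaf $v$ with variable $x$,
\begin{equation}\label{eq:leaf}
\alpha_n\cdot v=\beta_x\,\alpha_n[D..]\quad\text{for large }n.
\end{equation}
The threshold for $n$ may depend on $v$.

\paragraph{Bounding the Depth of Pops}
Fix $n_1\in I$ with $n_1\ge j+2$ such that $\alpha_{n_1}$ begins with
$\theta[..D{+}1]$. By (A), $\alpha_{n_1}$ is not a prefix of $\theta$. Let
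$E>D$ be the first index at which they differ, and put $\alpha=\theta[..E]$. We
claim that no node $v$ of $h$ empties $\alpha$.

Suppose that $v$ does. Then $\alpha_n\cdot v=\alpha_n[E..]$, both for $n=n_1$
and for large $n$. Choose $z\in\{\dc,\dd\}$ with
\[
\theta[E]+\delta(z)\ne\theta[E-1].
\]
For any push word $u$ and large $n$, neither $\alpha_n\cdot v$ nor
$\alpha_n\cdot vzu$ has $\alpha_n[E{-}1..]$ as a suffix. By~\eqref{eq:leaf} and
$D\le E-1$, the stack at a leaf does have that suffix. So $v$ and all the words
$vzu$ are $f$-nodes of $h$.

Choose $u$ with $\theta[E]+\delta(zu)=\kappa$. The branches that decide whether
$m_n|vzu$ has top $\kappa$ all lie in $h$, so the answer is the same for every
$n\in I$. For large $n$ it is yes, since $m_n$ $\kappa$-shows $\alpha_n$ and
$\alpha_n[E]=\theta[E]$. For $n=n_1$ it is no, since
$\alpha_{n_1}[E]\ne\theta[E]$. This contradiction proves the claim.

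\paragraph{Conclusion}
The stack $\alpha\cdot v$ is thus nonempty at every node $v$ of $h$, and
$\alpha_n\cdot v=(\alpha\cdot v)\,\alpha_n[E..]$ for large $n$. At a leaf with
variable $x$, comparison with~\eqref{eq:leaf} gives
$|\alpha\cdot v|=|\beta_x|+E-D$. These heights are bounded, so $h$ follows
$\alpha$.

For large $n$ the stacks $\alpha$ and $\alpha_n$ have the same top, and
$\xi[n..]$ is a branch of $h$ that consists of pushes. Therefore
\[
\lab(\alpha,\xi[n..])=\lab(\alpha_n,\xi[n..])=\lab(\gamma,\zeta_j),
\]
and $(\xi[n..],\lab(\gamma,\zeta_j))\in V(h)$. \qed

\end{document}
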